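\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\Ex{{\bf E}}
\def\Pb{{\bf P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{On the resolution of many frequencies in the trend of a diffusion process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion process is observed on $[0,T]$. Its trend contains a possibly
growing number of periodic signals of known form, with unknown frequencies and
amplitudes and with independent random signs. We ask how close the frequencies
may be; for sinusoids the limit is $1/T$. If the Fourier coefficients of the
signal are of order $n^{-s}$, $s\ge1$, we show that for frequencies scattered
at random inside an octave the limit is $T^{-2s/(2s-1)}$, up to logarithms. If
the signal has one jump per period, at a Diophantine point, then for arbitrary
frequencies with separation $\Delta$, $T^2\Delta\to\infty$, each frequency is
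estimated with the rate $T^2$. For a constant diffusion coefficient the limit
law and the risk are those of the efficient estimator for a lone signal. The
condition on $\Delta$ is sharp. For a jump at a rational point the result is
false: for the ordinary sawtooth even the separation $\sqrt{\ln\ln T}/T^2$ is
not enough.
\end{abstract}

\section{Introduction}

Suppose that several periodic signals reach the same receiver, which records
\begin{equation}\label{f}
x(t)=f(t)+n(t),\qquad f(t)=\sum_{l=1}^k\varepsilon_lA_l\,S(\vartheta_lt),
\qquad 0\le t\le T.
\end{equation}
Here $S$ is a known function of period 1, $A_l>0$, $\varepsilon_l=\pm1$, and
$n(\cdot)$ is a noise. We work with diffusion noise, so that the observed
process is
\begin{equation}\label{X}
{\rm d}X_t=[f(t)+b(X_t)]\,{\rm d}t+\sigma(X_t)\,{\rm d}W_t,\qquad X_0=x_0 .
\end{equation}
White Gaussian noise is the case where $b=0$ and $\sigma$ is constant. There are
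two basic questions as $T\to\infty$. How accurately can a frequency be
measured? How close, and hence how numerous, may the frequencies be?

The first question is well understood for $k=1$. For white noise see Ibragimov
and Khasminskii \cite{IH}. For an ergodic diffusion with $f(t)=S(\vartheta t)$,
H\"opfner and Kutoyants \cite{HK} proved that the maximum likelihood estimator
$\hat\vartheta_T$ and the Bayesian estimator $\tilde\vartheta_T$ have the rate
$T^{3/2}$ if $S$ is smooth. If $S$ has a jump of size $r$, they obtained
\begin{equation}\label{one}
\gamma^2T^2(\hat\vartheta_T-\vartheta)\Longrightarrow\hat u,\qquad
\gamma^2T^2(\tilde\vartheta_T-\vartheta)\Longrightarrow\tilde u ,
\end{equation}
where, with a two-sided Wiener process $W(\cdot)$,
$$
\hat u=\arg\max_u\Big(W(u)-\frac{|u|}2\Big),\qquad
\tilde u=\frac{\int u\,e^{W(u)-|u|/2}\,{\rm d}u}{\int e^{W(u)-|u|/2}\,{\rm d}u}.
$$
The Bayesian estimator is asymptotically efficient, and
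$\gamma^2=r^2/(2\sigma^2)$ for constant $\sigma$. At the end of \cite{HK} they
ask which signal is the best one, and they mention sums of a fixed number of
signals.

The second question has been answered for sinusoids. A separation of order
$1/T$ (the Rayleigh limit) is sufficient, and for a long row of frequencies it
is necessary for stable recovery; see Donoho \cite{Don}, Cand\`es and
Fernandez-Granda \cite{CF} and Moitra \cite{Moi}. Thus a fixed band holds about
$T$ sinusoids. Sums of other periodic signals are studied under the names of
multi-pitch estimation \cite{CSJJ} and deinterleaving of pulse trains
\cite{OMM}, mainly algorithmically and for a fixed number of sources.

One may hope that harmonics help, since the $n$-th harmonic magnifies a
difference of frequencies $n$ times. But when $k\gg T$ frequencies fill a band,
a typical spectral interval of length $1/T$ contains about $k/T$ harmonics of
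different signals, so the harmonics cannot be examined one by one.

In this work we show that the Rayleigh limit is nevertheless passed by a power
of $T$. In the positive results the signs $\varepsilon_l$ are random.
\begin{itemize}
\item If the Fourier coefficients of $S$ are of order $n^{-s}$, the resolution
limit for randomly scattered frequencies in an octave is $T^{-2s/(2s-1)}$, up
to logarithms (Theorem \ref{T1}). This is $T^{-4/3}$ for the triangular wave
and $T^{-2}$ for the square wave.
\item Let $S$ have one jump per period, at a Diophantine point $a$. Then
\eqref{one} extends to any number of arbitrary frequencies whose separation is
large compared with $T^{-2}$ (Theorem \ref{T2}, the main result). So for
constant $\sigma$ a band can carry any number $o(T^2)$ of signals, and each
frequency is measured as accurately as if the other signals were absent.
\item This fails for every rational $a$. For $a=0$ and $a=1/2$ the resolution
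limit is at least $\sqrt{\ln\ln T}/T^2$ (Theorem \ref{T3}).
\end{itemize}

Our estimators are matched filters which use only high harmonics. The use of
random signs to control the interference in such filters comes from sparse
recovery \cite{SV}; the same assumption is made for line spectra in
\cite{TBSR}. Our task is to bound the interference, which is concentrated near
rational ratios of frequencies. The lower bounds use the classical
correspondence between dilations of a periodic function and Dirichlet series
(see \cite{HLS}). The arithmetic input in Theorem \ref{T3} is Harper's theorem
that zeta sums are typically smaller than the square root of their length
\cite{Ha20,Ha23}. A related contrast between rational and irrational shifts is
known for the Hurwitz zeta function \cite{HS}.

\section{Main results}

We observe the process \eqref{X} with $f$ given by \eqref{f}. The function $S$
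is real and bounded, with Fourier coefficients $c_n$. The numbers
$0<\alpha<\beta$ and $A\ge1$ are fixed, and $\Delta=\Delta_T\le\beta-\alpha$ is
known.

\bigskip
{\bf A1.} {\it The functions $b$ and $\sigma$ are known and Lipschitz, and
$0<\sigma_-\le\sigma(x)\le\sigma_+$. If $\sigma$ is constant we take
$\sigma_+=\sigma$.}

\medskip
{\bf A2.} {\it The frequencies belong to $[\alpha,\beta]$ and are at least
$\Delta$ apart, and $A_l\in[1,A]$. The signs $\varepsilon_l$ are independent,
symmetric, and independent of everything else. The values of
$k,\vartheta_l,A_l,\varepsilon_l$ are unknown.}
\bigskip

No ergodicity is needed. We write $e(x)=e^{2\pi ix}$ and
$\hat w(z)=\int w(x)e(-zx)\,{\rm d}x$, and $\|x\|$ is the distance from $x$ to
the nearest integer. Positive constants $c,C$ depend only on the fixed data of
the model, and $T$ is always large. Note that $k\le C/\Delta$.

By Lemma \ref{L3} we can construct from $X$ a process
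\begin{equation}\label{Y}
{\rm d}Y_t=f(t)\,{\rm d}t+\sigma_+\,{\rm d}\bar W_t
\end{equation}
with a Wiener process $\bar W$. Our estimators are functions of $Y$. They are
randomized when $\sigma$ is not constant.

We call the frequencies {\it scattered} if they are independent and uniformly
distributed on intervals $I_l\subset[\alpha,\beta]$ of length $\Delta$ which
are at least $\Delta$ apart. For the lower bounds we take scattered frequencies
which fill the band:
$$
k=\Big\lfloor\frac{\beta-\alpha}{2\Delta}\Big\rfloor,\qquad
I_l=[\alpha+(2l-2)\Delta,\ \alpha+(2l-1)\Delta],\qquad A_l=1 .
$$
For this model put
$$
{\cal R}_T(\Delta)=\inf_{\bar\vartheta}\frac1k\sum_{l=1}^k
\Ex\,|\bar\vartheta_l-\vartheta_l| .
$$
The infimum is over all estimators, and they may use $k$, the intervals and the
signs. The lower bounds hold for every fixed choice of signs. An inequality
${\cal R}_T(\Delta)\ge c\Delta$ says that the frequencies are not resolved,
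because the midpoints of the $I_l$ already have error of order $\Delta$.

\subsection{Trend of a given smoothness}

{\bf B.} {\it For some $s\ge1$ we have $|c_n|\le C|n|^{-s}$ for all $n\ne0$,
and $|c_p|\ge c\,p^{-s}$ for all large primes $p$.}
\bigskip

The sawtooth and the square wave satisfy {\bf B} with $s=1$, and the triangular
wave with $s=2$. Put
$$
\Delta_*=T^{-\frac{2s}{2s-1}} .
$$

\begin{theorem}\label{T1}
Assume {\bf A1}, {\bf A2} and {\bf B}.
\begin{itemize}
\item Let $\beta<2\alpha$ and $\Delta\ge\Delta_*\ln^{10}T$. If $s>1$, let the
frequencies be scattered; if $s=1$, they may be arbitrary. There is an
estimator which, with probability tending to $1$ uniformly in the unknown
quantities, consists of exactly $k$ points $\hat\vartheta_l$ with
$$
\max_l|\hat\vartheta_l-\vartheta_l|\le C\Delta_*\ln^3T .
$$
It does not use the intervals $I_l$. The statement remains true for signals
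$S(\vartheta_lt+\varphi_l)$ with arbitrary unknown phases.
\item If $\Delta=O(\Delta_*)$, then $\liminf{\cal R}_T(\Delta)/\Delta>0$. This
part needs only the upper bound in {\bf B}.
\end{itemize}
\end{theorem}

{\bf Proof.} Put $K=(T/\ln^3T)^{1/(2s-1)}$. Then $K\le T$,
$(TK)^{-1}\le\Delta_*\ln^3T$ and $TK\Delta\ge\ln^7T$. Let $p$ run over the
primes in $(K,2K]$; their number is $P\asymp K/\ln T$. Fix
$w\in C_0^\infty(0,1)$ with $\int w=1$. For $\theta\in[\alpha,\beta]$ and
$\varphi\in[0,1]$ define
$$
Z(\theta,\varphi)=\frac1{TP}\sum_p\frac{e(-p\varphi)}{c_p}
\int_0^Tw(t/T)\,e(-p\theta t)\,{\rm d}Y_t .
$$
The noise in $Z$ is Gaussian, and by Parseval's identity on each period its
variance is at most $CK^{2s}/(TP)\le C\ln^{-2}T$. The $l$-th signal contributes
$\varepsilon_lA_l$ times
$$
\frac1P\sum_p\sum_{m\in\mathbb Z}\frac{c_m}{c_p}\,e(m\varphi_l-p\varphi)\,
\hat w\big(T(p\theta-m\vartheta_l)\big)=F_l+G_l,
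$$
where $F_l$ collects the terms with $m=p$. Clearly
\begin{equation}\label{F}
F_l(\vartheta_l,\varphi_l)=1,\qquad
|F_l(\theta,\varphi)|\le C(1+TK|\theta-\vartheta_l|)^{-2}.
\end{equation}

Since $\beta<2\alpha$, for $m\notin(p/2,2p)$ we have
$|p\theta-m\vartheta_l|\ge c(p+|m|)$, and these terms give $O(T^{-5})$. Hence
$|G_l|\le CP^{-1}\Omega(\vartheta_l)+CT^{-5}$, where
$$
\Omega(x)=\sum_p\ \sum_{p/2<m<2p,\ m\ne p}\big(1+TK|x-\theta p/m|\big)^{-2}.
$$
As $p$ is prime, all these fractions $p/m$ are irreducible. So the points
$\theta p/m$ are distinct and at least $c/K^2\ge c/(TK)$ apart. It follows that
$\Omega\le C$. Also $\int\Omega\le CP/T$.

We claim that $\sum_l\Omega(\vartheta_l)\le CP^2\ln^{-2}T$. For $s=1$ this
holds always, because $k\le CT^2\ln^{-10}T$ and $P\asymp T\ln^{-4}T$. For
scattered frequencies the terms are independent, nonnegative and bounded, and
the mean of the sum is at most $CP/(T\Delta)\le CP^2\ln^{-6}T$. By Chernoff's
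inequality the claim holds, for a given $\theta$, outside an event of
probability $\exp(-T^c)$.

The claim gives $\sum_l|G_l|^2\le C\ln^{-2}T$. By Hoeffding's inequality for
the signs, at each point $(\theta,\varphi)$,
$$
\Pb\Big\{\Big|Z-\sum_l\varepsilon_lA_lF_l\Big|>\frac1{10}\Big\}\le Ce^{-c\ln^2T}.
$$
Integration by parts shows that this difference has Lipschitz constant at most
$T^C(1+\max_{t\le T}|\bar W_t|)$. A union bound over a grid of polynomial size
shows that, with probability tending to 1, its modulus is at most $1/5$
everywhere. By \eqref{F}, the set $\{\theta:\max_\varphi|Z|\ge1/2\}$ then
contains all the frequencies and lies within $C/(TK)$ of them. A maximal
$\Delta/2$-separated subset of it, chosen from left to right, is the required
estimator.

For the second part apply Lemma \ref{L4} with $h=\Delta$ and $K_*=k^{1/(2s)}$.
Take $\kappa_K=1$ for $K>K_*$ and $\kappa_K=1/(8s)$ for $K\le K_*$. The term
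$(j,K)$ in \eqref{Q} is then at most $CT_jK_*\min(K/K_*,K_*/K)^{1/2}$. Hence
$Q\le CTk^{1/(2s)}$, which is $O(k)$ when $\Delta=O(\Delta_*)$. \hfill$\square$

\subsection{Discontinuous trend}

Let $\psi(t)=\frac12-\{t\}$ be the sawtooth, where $\{t\}$ is the fractional
part.

\bigskip
{\bf C.} {\it $S(t)=r\,\psi(t-a)+S_0(t)$, where $r\ne0$, $a\in[0,1)$, and $S_0$
is Lipschitz with period $1$.}

\medskip
{\bf D.} {\it The point $a$ is Diophantine: $\|na\|\ge c\,n^{-\nu}$ for some
$\nu\ge1$ and all $n\ge1$.}
\bigskip

Condition {\bf D} holds for almost every $a$ and for every algebraic irrational
$a$. Under {\bf C} we have, for $n\ne0$,
\begin{equation}\label{cn}
c_n=g_n+\frac{\eta_n}n,\qquad g_n=\frac{r\,e(-na)}{2\pi in},\qquad
\sum_n|\eta_n|^2<\infty .
\end{equation}
So {\bf B} holds with $s=1$, and by Theorem \ref{T1} resolution requires
$$
R=T^2\Delta\longrightarrow\infty .
$$

Let us define the estimators. Put $M=R^{\epsilon}$, where
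$\epsilon\in(0,1/100)$ depends only on $\nu$ and is fixed in Lemma \ref{L1}.
Choose $w\in C_0^\infty(0,1)$ which equals 1 on $[1/M,1-1/M]$, is monotone on
the two remaining intervals, and satisfies $|w^{(j)}|\le C_jM^j$. Then
\begin{equation}\label{w}
|\hat w(z)|\le\frac1{\pi|z|},\qquad
|\hat w(z)|+|\hat w'(z)|+|\hat w''(z)|\le\frac{C_jM^j}{(1+|z|)^j}.
\end{equation}
For $\theta\in[\alpha/2,2\beta]$ introduce the real statistic
$$
Z(\theta)=\int_0^Tw(t/T)\,\Phi(\theta t)\,{\rm d}Y_t,\qquad
\Phi(x)=\sum_{T/M<|n|\le TM}g_n\,e(nx),
$$
and put
$$
\rho(u)=\frac{r^2}{2\pi^2}\sum_{T/M<n\le TM}\frac T{n^2}\,
{\rm Re}\,\hat w\Big(\frac{nu}T\Big),\qquad H=\rho(0)\asymp M,\qquad
\delta=\frac{M^{3/2}}{T^2}.
$$
A point $\hat\theta\in[\alpha-\delta,\beta+\delta]$ is a {\it peak} if
$|Z(\hat\theta)|\ge H/2$ and $\hat\theta$ is the leftmost maximizer of $|Z|$ on
$[\hat\theta-\delta,\hat\theta+\delta]$. Distinct peaks are more than $\delta$
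apart. To each peak we attach the mean $\tilde\theta$ of the probability
density on $[\hat\theta-\delta,\hat\theta+\delta]$ proportional to
$$
\exp\big\{Z(\hat\theta)Z(\theta)/(H\sigma_+^2)\big\}.
$$

A peak is {\it false} if it is farther than $\delta/2$ from every frequency.
The frequency $\vartheta_l$ is {\it found} if exactly one peak lies within
$\Delta/2$ of it. In this case $\hat\vartheta_l$ and $\tilde\vartheta_l$ denote
this peak and its attached mean. Otherwise we count both errors
$\hat\vartheta_l-\vartheta_l$ and $\tilde\vartheta_l-\vartheta_l$ as $\Delta$.
Let $\gamma_l^2=A_l^2r^2/(2\sigma_+^2)$.

\begin{theorem}\label{T2}
Assume {\bf A1}, {\bf A2}, {\bf C}, {\bf D} and $R=T^2\Delta\to\infty$. The
following holds uniformly in $k$, $l$, the frequencies and the amplitudes.
\begin{itemize}
\item For some $c_0>0$, the frequency $\vartheta_l$ is found with probability
at least $1-\exp(-R^{c_0})$, and the mean number of false peaks is at most
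$T^2\exp(-R^{c_0})=o(1/\Delta)$. In particular, if $R\ge(\ln T)^{2/c_0}$, then
with probability tending to $1$ all frequencies are found and no peak is false.
\item The limit distributions are
$$
\gamma_l^2T^2(\hat\vartheta_l-\vartheta_l)\Longrightarrow\hat u,\qquad
\gamma_l^2T^2(\tilde\vartheta_l-\vartheta_l)\Longrightarrow\tilde u .
$$
\item The absolute moments of every positive order converge.
\end{itemize}
\end{theorem}

For constant $\sigma$ these are the limits \eqref{one}. Hence
$\tilde\vartheta_l$ has the limit risk of the efficient estimator of a
statistician who knows everything except $\vartheta_l$.

\bigskip
{\bf Proof.} Expanding $S$ in its Fourier series we get
\begin{equation}\label{dec}
Z(\theta)=\sum_l\varepsilon_lA_l\,\rho\big(T^2(\theta-\vartheta_l)\big)
+J(\theta)+\zeta(\theta).
\end{equation}
Here $\zeta(\theta)=\sigma_+\int_0^Tw(t/T)\Phi(\theta t)\,{\rm d}\bar W_t$ is
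the noise, and the interference is
$J(\theta)=\sum_l\varepsilon_lA_lG(\theta,\vartheta_l)$ with
$$
G(\theta,\vartheta)=T\sum_{T/M<|n|\le TM}\ \sum_{m\in\mathbb Z}
\bar g_n\big(c_m-g_n{\bf 1}_{\{m=n\}}\big)\,\hat w\big(T(n\theta-m\vartheta)\big).
$$
The main point is that $J$ is small for every configuration of frequencies.

\begin{lemma}\label{L1}
If $\epsilon$ is small enough, then for every
$\theta_0\in[\alpha-\delta,\beta+\delta]$
$$
\Pb\Big\{\sup_{|\theta-\theta_0|\le2\delta}|J(\theta)|>\frac1M\Big\}\le2e^{-cM}.
$$
\end{lemma}

{\bf Proof.} Write $x\lesssim y$ if $x\le CM^{C_0}y$ with an absolute constant
$C_0$. We show that, uniformly in $\theta$,
\begin{equation}\label{G2}
\sum_l|G(\theta,\vartheta_l)|^2\lesssim R^{-1/(3\nu)} .
\end{equation}
By conjugation it suffices to treat $n>0$. If
$m/n\notin[\alpha/(4\beta),4\beta/\alpha]$, then
$|n\theta-m\vartheta|\ge c(n+|m|)$, and by \eqref{w} these terms contribute
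$\lesssim T^{-5}$ to $G$. Group the other terms according to the irreducible
fraction $p/q=n/m$. Thus $n=dp$, $m=dq$, $q\asymp p\le TM$ and
$T/(Mp)<d\le TM/p$. Put
$$
\omega_{p,q}(\vartheta)=\big(1+T^2|\vartheta-\theta p/q|\big)^{-2}.
$$
For real $y\in[T/(Mp),TM/p]$ the number $z=Ty(p\theta-q\vartheta)$ satisfies
$|z|\ge cM^{-1}T^2|\vartheta-\theta p/q|$. So
$|\hat w(z)|+|z\hat w'(z)|\lesssim\omega_{p,q}(\vartheta)$. Therefore the
supremum and the total variation of the function
$$
y\longmapsto\frac T{pqy^2}\,\hat w\big(Ty(p\theta-q\vartheta)\big)
$$
on this interval are $\lesssim\omega_{p,q}(\vartheta)/T$. Now
$$
\bar g_{dp}\,g_{dq}=\frac{r^2}{4\pi^2pqd^2}\,e\big(d(p-q)a\big).
$$
These products occur only for $p\ne q$, and the partial sums of $e(d(p-q)a)$
over our range of $d$ are at most $\min(TM/p,\|(p-q)a\|^{-1})$. We treat them
by partial summation. For the second term in \eqref{cn} we use
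$\sum_d|\eta_{dq}|\le C(TM/p)^{1/2}$. This gives
$$
|G(\theta,\vartheta)|\lesssim T^{-5}+\sum_{p/q}v_{p,q}\,\omega_{p,q}(\vartheta),
$$
where
$$
v_{p,q}=\frac1{\sqrt{Tp}}+{\bf 1}_{\{p\ne q\}}
\min\Big(\frac1p,\frac1{T\|(p-q)a\|}\Big).
$$

The points $\theta p/q$ are at least $c(TM)^{-2}$ apart, and the frequencies
are at least $T^{-2}$ apart. Hence
\begin{equation}\label{two}
\sum_{p/q}\omega_{p,q}(\vartheta)\lesssim1,\qquad
\sum_l\omega_{p,q}(\vartheta_l)\le C .
\end{equation}
By the Cauchy--Schwarz inequality, the left side of \eqref{G2} is
$$
\lesssim T^{-8}+\sum_l\sum_{p/q}v_{p,q}^2\,\omega_{p,q}(\vartheta_l).
$$
Let $D=R^{1/3}$. If $p>T/D$, then $v_{p,q}\le2D/T$. By the first bound in
\eqref{two} these fractions contribute $\lesssim kD^2/T^2\le CR^{-1/3}$. By the
second bound the other fractions contribute at most
\begin{equation}\label{small}
\frac CD+C\sum_{p\le T/D}\frac1{p^2}\sum_{1\le j\le Cp}
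\min\Big(1,\frac{p/T}{\|ja\|}\Big)^2 .
\end{equation}
By {\bf D}, the integers $j\ge0$ with $\|ja\|\le y$ are at least $cy^{-1/\nu}$
apart. Since $0$ is one of them, at most $Cp\,y^{1/\nu}$ of them lie in
$[1,Cp]$. Taking $y=2^ip/T$, $i\ge0$, we bound the inner sum in \eqref{small}
by $Cp\sum_i4^{-i}(2^ip/T)^{1/\nu}\le Cp\,(p/T)^{1/\nu}$. So \eqref{small} is
at most $CD^{-1/\nu}$, and \eqref{G2} is proved.

The same proof applies to $T^{-2}\partial_\theta G$, in which $\hat w$ is
replaced by $(n/T)\hat w'$. Fix $\epsilon$ so small that both sums of squares
are at most $CM^{-6}$. By Hoeffding's inequality, $J(\theta)$ and
$T^{-2}J'(\theta)$ have sub-Gaussian norms at most $CM^{-3}$. Since
$\sup|J|\le|J(\theta_0)|+\int|J'|$, the supremum in the lemma has sub-Gaussian
norm at most $CM^{-3/2}$. The lemma follows.

\begin{lemma}\label{L2}
We have $-H/4\le\rho\le H$ and
\begin{align}
&|\rho(u)|\le C\min\big(M^2|u|^{-1},M^5u^{-2}\big),\label{r1}\\
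&H-\rho(u)\ge c\min(|u|,M)\quad\mbox{for }|u|\ge1,\label{r2}\\
&H-\rho(u)\longrightarrow r^2|u|/4\quad\mbox{locally uniformly}.\label{r3}
\end{align}
Further, $\Ex\zeta(\theta_0)^2\le CM$. The process
$\xi(u)=\zeta(\theta_0+uT^{-2})-\zeta(\theta_0)$ converges in law to
$\sigma_+r\,W(u)/\sqrt2$ in every space $C[-U,U]$, and
\begin{equation}\label{tail}
\Pb\Big\{\sup_{|u|\le U}|\xi(u)|>x\Big\}\le Ce^{-cx^2/U},\qquad
0<U\le2M^{3/2}.
\end{equation}
All this is uniform in $\theta_0$.
\end{lemma}

{\bf Proof.} The first assertion holds because ${\rm Re}\,\hat w(z)\le\hat w(0)$
and ${\rm Re}\,\hat w(z)$ differs by at most $2/M$ from
$\sin(2\pi z)/(2\pi z)\ge-0.22$. The bound \eqref{r1} follows from \eqref{w}.
Next,
$$
H-\rho(u)=\frac{r^2}{2\pi^2}\int_0^1w(x)\sum_{T/M<n\le TM}\frac T{n^2}
\Big(1-\cos\frac{2\pi nux}T\Big){\rm d}x ,
$$
and all terms are nonnegative. For $|z|\ge1$ we have
$\hat w(0)-{\rm Re}\,\hat w(z)\ge1/2$, so the terms with $n>T/\min(|u|,M)$ give
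\eqref{r2}. Recall that
$$
\sum_{n\ge1}n^{-2}(1-\cos2\pi ny)=\pi^2|y|(1-|y|),\qquad|y|\le1 .
$$
The terms with $n\le T/M$ or $n>TM$ would add $O((1+u^2)/M)$ to $H-\rho(u)$.
This gives \eqref{r3}, and also $H-\rho(u)\le r^2|u|/4$ for $|u|\le T$.

Let $\rho_2$ be defined as $\rho$, with $w^2$ in place of $w$. It has the same
properties. If $\theta-\theta'=uT^{-2}$ and $|u|\le4M^{3/2}$, then
$|n\theta-m\theta'|\ge c|n-m|$ for any two harmonics $n\ne m$ of $\Phi$. Hence
$$
\Ex\,\zeta(\theta)\zeta(\theta')=\sigma_+^2\rho_2(u)+O(T^{-2}).
$$
This gives the variance bound and the convergence of the covariances of $\xi$.
It also gives $\Ex(\zeta(\theta)-\zeta(\theta'))^2\le C|u|$ for
$|u|\ge T^{-2}$. For smaller $u$ the estimate $|\Phi'|\le CTM$ bounds this
expectation by $CM^2Tu^2\le C|u|$. Tightness now follows from Kolmogorov's
criterion, and \eqref{tail} from the inequalities of Dudley and Borell. The
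lemma is proved.

\bigskip
We return to the theorem. Let ${\cal G}(\theta_0)$ be the event that
$|J|\le1/M$ and $|\zeta|\le H/20$ on $|\theta-\theta_0|\le2\delta$. By the two
lemmas its complement has probability at most $Ce^{-c\sqrt M}$. By \eqref{r1},
all frequencies except the one nearest to $\theta$ contribute at most
$CM^5/R^2\le1/M$ to the first sum in \eqref{dec}. The nearest one contributes
$O(\sqrt M)$ if it is at least $\delta/2$ away from $\theta$. So on
${\cal G}(\theta_0)$ there is no false peak within $2\delta$ of $\theta_0$. It
follows that the mean number of false peaks in an interval of length
$\ell\ge\delta$ is at most $CT^2\ell\,e^{-c\sqrt M}$.

Now take $\theta_0=\vartheta_l$ and put
$z(u)=\varepsilon_lZ(\vartheta_l+uT^{-2})$ for $|u|\le2M^{3/2}$. On
${\cal G}={\cal G}(\vartheta_l)$ we have $|z-A_l\rho|\le H/10$. Therefore
$z(0)>H/2$ and $-z(u)<z(0)$ for all $u$, while $|z(u)|<H/2$ for
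$|u|\ge M^{3/2}/2$. So this window contains exactly one peak, namely the
leftmost maximizer $\hat u_T$ of $z$. The probability that $\vartheta_l$ is not
found is thus at most $CRe^{-c\sqrt M}$. This proves the first assertion, with
any $c_0<\epsilon/2$.

On ${\cal G}$,
$$
\Lambda(u):=\frac{A_l}{\sigma_+^2}\big(z(u)-z(0)\big)
=\frac{A_l\varepsilon_l}{\sigma_+^2}\,\xi(u)
-\frac{A_l^2}{\sigma_+^2}\big(H-\rho(u)\big)+O(1/M).
$$
To prove uniform convergence it is enough to consider sequences of models along
which $\gamma_l\to\gamma$. By Lemma \ref{L2},
$\Lambda(u)\Rightarrow\gamma W(u)-\gamma^2|u|/2$ in every $C[-U,U]$. The
normalized error $\tilde u_T$ of the attached mean is the mean of the density
proportional to $e^{\chi\Lambda(u)}$ on $|u-\hat u_T|\le M^{3/2}$, where
$\chi=z(\hat u_T)/(A_lH)$. On ${\cal G}$ we have $\chi\in[0.9,1.1]$. Also
$\chi\to1$ in probability, because the maximum of $|\zeta|$ over the window is
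$O(M^{3/4})$ in probability.

By \eqref{r2}, $H-\rho(u)\ge c|u|^{2/3}$ for $1\le|u|\le2M^{3/2}$. Apply
\eqref{tail} on dyadic intervals. For $U$ larger than a constant we obtain,
outside a part of ${\cal G}$ of probability at most $C\exp(-cU^{1/3})$,
$$
\Lambda(u)\le-c|u|^{2/3}\quad(U\le|u|\le2M^{3/2}),\qquad
|\Lambda(u)|\le\sqrt U\quad(|u|\le1).
$$
Then $|\hat u_T|\le U$. Moreover, the region $|u|>U$ contributes at most
$C\exp(-cU^{2/3})$ to the mass and to the first absolute moment of our density,
so $|\tilde u_T|\le U+1$. The limit process has a unique maximizer almost
surely. The continuous mapping theorem on $[-U,U]$, followed by $U\to\infty$
and Brownian scaling, gives the two limit laws.

The same tail bounds make all powers of $|\hat u_T|$ and $|\tilde u_T|$
uniformly integrable on ${\cal G}$. The event that ${\cal G}$ fails or
$\vartheta_l$ is not found has probability at most $CRe^{-c\sqrt M}$, and on it
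the normalized errors are at most $CR$. So it adds $o(1)$ to every moment.
\hfill$\square$

\subsection{Jump at a rational point}

For one signal in white noise the position of the jump plays no role. For many
signals it does.

\begin{theorem}\label{T3}
Assume {\bf A1} and {\bf C} with a rational $a$. There is a function
$L_T\to\infty$, equal to $\sqrt{\ln\ln T}$ if $a=0$ or $a=1/2$, with the
following properties.
\begin{itemize}
\item If $\Delta\le L_T/T^2$, then ${\cal R}_T(\Delta)\ge c\Delta$.
\item If $T^2\Delta\to\infty$ and $\ln(T^2\Delta)=o(L_T)$, then
$T^2{\cal R}_T(\Delta)\to\infty$.
\end{itemize}
\end{theorem}

In contrast, under {\bf D} we have ${\cal R}_T(\Delta)=O(T^{-2})$ whenever
$T^2\Delta\to\infty$. Indeed, by the proof of Theorem \ref{T2} one can take the
peak nearest to $I_l$ and project it on $I_l$.

\bigskip
{\bf Proof.} Take $L_T$ from Lemma \ref{L5} and put $R=T^2\Delta$. We show that
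${\cal R}_T(\Delta)\ge cU/T^2$ for every $U\ge1$ such that $R/U$ is a positive
integer and
$$
U\ln(eR/U)\le L_T .
$$
The choice $U=R$ gives the first assertion for $R\ge1$, and the case $R<1$ is
covered by Theorem \ref{T1}. In the second assertion we can choose
$U\to\infty$.

Apply Lemma \ref{L4} with $s=1$, $h=U/T^2$, $K_*=T/U$ and, for all $K$,
$$
\kappa_K=\kappa=1-\frac1{4\ln(eR/U)}\ge\frac34 .
$$
With $x=K/K_*=hTK$, the term $(j,K)$ in \eqref{Q} is at most
$$
C\,TK_*\Big(\frac k{K_*^2}\Big)^{\kappa}\ 2^{-j}\min(x^{1/2},x^{-1/8})\
\mu_{j,K}(\kappa).
$$
The weights $2^{-j}\min(x^{1/2},x^{-1/8})$ have a bounded sum. Those with
$\min(K,T_j)<\sqrt T$ have sum $O(T^{-1/5})$, and for them we use
$\mu_{j,K}\le C$. For the others we split $KD_K$ according to \eqref{cn}. The
part with $\eta_n$ has mean square $O(1/K)$ by \eqref{MV}. To the part with
$g_n$ we apply partial summation, Minkowski's inequality and Lemma \ref{L5}.
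Since $(1-\kappa)L_T\ge U/4$ and $U\le\sqrt{\ln\ln T}$, we get
$\mu_{j,K}(\kappa)\le CU^{-\kappa}$. Finally $k\asymp T^2/R$, so
$$
\frac Qk\le C\,\frac RU\Big(\frac{U^2}R\Big)^{\kappa}U^{-\kappa}
=C\Big(\frac RU\Big)^{1-\kappa}\le C .
$$
Lemma \ref{L4} now gives ${\cal R}_T(\Delta)\ge ch$. \hfill$\square$

\section{Auxiliary results}

{\bf Two white noises.} The diffusion model lies between two white noise
models.

\begin{lemma}\label{L3}
Assume {\bf A1}. Using an independent Wiener process $W'$, and without knowing
$f$, one can construct the process \eqref{Y} from $X$. In the same way one can
construct a process with the law of $X$ from
${\rm d}Y^0_t=f(t)\,{\rm d}t+\sigma_0\,{\rm d}W^0_t$, where
$\sigma_0=\sigma_-/2$.
\end{lemma}

{\bf Proof.} For the first claim put
$$
{\rm d}Y_t={\rm d}X_t-b(X_t)\,{\rm d}t
+\sqrt{\sigma_+^2-\sigma(X_t)^2}\,{\rm d}W'_t
$$
and use L\'evy's characterization. For the second, solve the equation
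$$
{\rm d}X_t={\rm d}Y^0_t+b(X_t)\,{\rm d}t
+\sqrt{\sigma(X_t)^2-\sigma_0^2}\,{\rm d}W'_t ,
$$
which has Lipschitz coefficients. Its solution is a weak solution of \eqref{X},
and the law of such a solution is unique. \hfill$\square$

\bigskip
{\bf Information and Dirichlet polynomials.} We use the mean value theorem of
Montgomery and Vaughan \cite{MV}: for any complex $a_n$,
\begin{equation}\label{MV}
\int_{-\Xi}^{\Xi}\Big|\sum_{n\le x}a_nn^{i\tau}\Big|^2{\rm d}\tau
=\big(2\Xi+O(x)\big)\sum_{n\le x}|a_n|^2 .
\end{equation}
Suppose that $|c_n|\le C|n|^{-s}$ with $s\ge1$. Let $K$ run over
$1,2,4,\ldots$, and let $j\ge0$ run over the integers with $T_j=2^{-j}T\ge1$.
Put
$$
D_K(\tau)=\sum_{K\le n<2K}c_n\,n^{-1/2+i\tau},\qquad
\mu_{j,K}(\kappa)=\sup_{\Xi\ge T_jK}\frac1\Xi\int_{-\Xi}^{\Xi}
|K^sD_K(\tau)|^{2\kappa}\,{\rm d}\tau .
$$
By \eqref{MV} and H\"older's inequality, $\mu_{j,K}(\kappa)\le C$ for
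$0<\kappa\le1$.

\begin{lemma}\label{L4}
Assume {\bf A1}. Let $\Delta/h$ be a positive integer, $K_*>0$,
$\kappa_K\in[\frac1{8s},1]$ and $\lambda_K=\frac17\min(K/K_*,K_*/K)^{1/2}$.
Then ${\cal R}_T(\Delta)\ge c\,h\,e^{-CQ/k}$, where
\begin{equation}\label{Q}
Q=\sum_{j,K}T_jK\Big(\frac{k\min(1,hTK)^2}{\lambda_KK^{2s}}\Big)^{\kappa_K}
\mu_{j,K}(\kappa_K).
\end{equation}
\end{lemma}

{\bf Proof.} By Lemma \ref{L3} we may suppose that $Y^0$ is observed. Cut each
$I_l$ into intervals of length $h$ and reveal which of them contains
$\vartheta_l$. We argue conditionally on this and on the signs. Let ${\cal I}$
be the mutual information between $(\vartheta_l)$ and $Y^0$; for the standard
properties used below see \cite{CT}. The $\vartheta_l$ are independent, and a
variable with first absolute moment $y$ has entropy at most $\ln(2ey)$. So
$$
{\cal I}\ge\sum_l\ln\frac h{2e\,\Ex|\bar\vartheta_l-\vartheta_l|}.
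$$
By Jensen's inequality it suffices to show that ${\cal I}\le Ck+CQ$.

Mutual information is subadditive over observations which are independent given
the parameter. The increments of $Y^0$ on $[0,1]$ carry at most
$(2\sigma_0^2)^{-1}\int_0^1{\rm Var}f(t)\,{\rm d}t\le Ck$. It remains to treat
the blocks $[T_j/2,T_j]$. Up to a known constant, $f=\sum_K2\,{\rm Re}f_K$,
where
$$
f_K(t)=\sum_{K\le n<2K}c_nF(nt),\qquad F(t)=\sum_l\varepsilon_l\,e(\vartheta_lt).
$$
Since $\sum\lambda_K\le1$, the observation on a block can be produced from
observations of the $f_K$ in independent complex white noises, whose real and
imaginary parts have intensity $\lambda_K\sigma_0^2/4$. So it is enough to
bound the information ${\cal I}_{j,K}$ in one such observation by a constant
times the term $(j,K)$ of $Q$.

Let $N=T_jK\ge1$. Fix $w_0\in C_0^\infty(1/4,4)$ equal to 1 on $[1/2,2]$. The
function
$$
g(t)=\sum_{K\le n<2K}c_n\,w_0(nt/N)\,F(nt)
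$$
equals $f_K$ on the block and vanishes outside $(T_j/8,4T_j)$. We can only
increase the information by observing $g$ on $[T_j/8,e^{2\pi}T_j/8]$. For any
$\tau_0$, the functions $(2\pi)^{-1/2}t^{-1/2+i\tau}$,
$\tau\in\tau_0+\mathbb Z$, form an orthonormal basis on this interval. The
coordinates of $g$ are
$$
\frac{D_K(\tau)}{\sqrt{2\pi}}\sum_l\varepsilon_l\,m(\vartheta_l,\tau),\qquad
m(\vartheta,\tau)=N^{1/2-i\tau}\int\frac{w_0(x)}{\sqrt x}\,
e^{i(2\pi\vartheta Nx-\tau\ln x)}\,{\rm d}x .
$$
If $|\tau|\asymp N$, the second derivative of the phase is of order $N$, and we
use van der Corput's lemma. Otherwise the first derivative is of order
$N+|\tau|$, and we integrate by parts repeatedly. In both cases
$$
|m(\vartheta,\tau)|+N^{-1}|\partial_\vartheta m(\vartheta,\tau)|
\le C(1+|\tau|/N)^{-8s}.
$$
By the independence of the $\vartheta_l$, the variance of the coordinate $\tau$
is at most
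$$
v(\tau)=Ck\min(1,hTK)^2\,|D_K(\tau)|^2\,(1+|\tau|/N)^{-16s}.
$$
This coordinate therefore carries at most $\ln(1+Cv(\tau)/\lambda_K)$. Summing
over $\tau$ and averaging over $\tau_0\in[0,1]$ we get
$$
{\cal I}_{j,K}\le\int_{-\infty}^{\infty}
\ln\big(1+Cv(\tau)/\lambda_K\big)\,{\rm d}\tau .
$$
Now use $\ln(1+x)\le x^\kappa/\kappa$ with $\kappa=\kappa_K$. Since
$16s\kappa\ge2$, a dyadic decomposition in $|\tau|/N$ gives the required bound.
\hfill$\square$

\bigskip
{\bf Low moments.} We quote two results of Harper. By \cite[Theorem 2]{Ha23},
for large $\Xi$, uniformly in $1\le x\le\Xi$ and $0\le\kappa\le1$,
\begin{equation}\label{H1}
\frac1\Xi\int_0^\Xi\Big|\sum_{n\le x}n^{i\tau}\Big|^{2\kappa}{\rm d}\tau\le
C\bigg(\frac x{1+(1-\kappa)\sqrt{\ln\ln(10\min(x,\Xi/x))}}\bigg)^{\kappa}.
\end{equation}
Next, let $z(p)$, $p$ prime, be independent and uniform on the unit circle, and
let $\Pi_y(v)=\prod_{p\le y}(1-1/p)\,|1-z(p)p^{-1/2-iv}|^{-2}$. By \cite{Ha20}
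(see also \cite[Section 1.2]{Ha23}) and Mertens' formula,
\begin{equation}\label{H2}
\Ex\Big(\int_{-1/2}^{1/2}\Pi_y(v)\,{\rm d}v\Big)^{3/4}\longrightarrow0
\qquad(y\to\infty).
\end{equation}

\begin{lemma}\label{L5}
Let $a$ be rational. There is $L_T\to\infty$ with $L_T\le\sqrt{\ln\ln T}$, and
with equality for $a\in\{0,1/2\}$, such that
$$
\frac1\Xi\int_{-\Xi}^{\Xi}\Big|\sum_{n\le x}e(-na)\,n^{i\tau}\Big|^{2\kappa}
{\rm d}\tau\le C\Big(\frac x{1+(1-\kappa)L_T}\Big)^{\kappa}
$$
whenever $\min(x,\Xi/x)\ge T^{1/3}$ and $3/4\le\kappa\le1$.
\end{lemma}

{\bf Proof.} For $a=0$ this follows from \eqref{H1}. For $a=1/2$ the sum equals
$2^{1+i\tau}\sum_{n\le x/2}n^{i\tau}-\sum_{n\le x}n^{i\tau}$, and \eqref{H1}
applies again.

For other $a$ we use a qualitative form of Harper's conditioning argument.
Denote by $\langle\cdot\rangle$ the average over $|\tau|\le\Xi$. It suffices to
bound the left side for $\kappa=3/4$ by $\epsilon_Tx^{3/4}$ with
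$\epsilon_T\to0$. Indeed, H\"older's inequality and \eqref{MV} then give the
bound $C\epsilon_T^{4(1-\kappa)}x^\kappa$ for all our $\kappa$, and we can take
$L_T=\min(\ln(1/\epsilon_T),\sqrt{\ln\ln T})$.

Split the sum according to the greatest common divisor of $n$ and the
denominator of $a$. Expand in Dirichlet characters, and remove the coprimality
conditions by M\"obius inversion. This reduces the problem to a bounded number
of sums
$$
\Sigma(\tau)=\sum_{n\le x}z_\tau(n),\qquad z_\tau(n)=\phi(n)\,n^{i\tau},
$$
where $\phi$ is completely multiplicative, $|\phi|=1$, and $x$ has been divided
by a bounded integer.

Fix $y$. Then
$$
V(z)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\Pi_y(v)}{1/4+v^2}\,{\rm d}v
$$
is a positive continuous function of $z=(z(p))_{p\le y}$. We claim that for
every continuous function $G$ on this torus, as $\min(x,\Xi/x)\to\infty$,
\begin{equation}\label{weak}
\langle G(z_\tau)\rangle\to\Ex\,G,\qquad
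x^{-1}\langle|\Sigma(\tau)|^2G(z_\tau)\rangle\to\Ex\,VG .
\end{equation}
These are statements on weak convergence of positive measures. So it is enough
to take $G=z(m)\overline{z(n)}$, where $z$ is extended multiplicatively and
$m,n$ are coprime with no prime factor above $y$. The first limit is then
clear. By the polarized form of \eqref{MV}, the second average tends to
$1/\max(m,n)$. Each factor of $\Pi_y$ is a Poisson kernel, so also
$$
\Ex\,VG=\frac1{2\pi\sqrt{mn}}\int_{-\infty}^{\infty}
\frac{(m/n)^{iv}}{1/4+v^2}\,{\rm d}v=\frac1{\max(m,n)} .
$$
This proves \eqref{weak}. By H\"older's inequality,
$$
x^{-3/4}\langle|\Sigma|^{3/2}\rangle\le
\big\langle x^{-1}|\Sigma|^2V(z_\tau)^{-1/4}\big\rangle^{3/4}
\big\langle V(z_\tau)^{3/4}\big\rangle^{1/4}\longrightarrow\Ex\,V^{3/4}.
$$
The process $\Pi_y$ is stationary, the function $t^{3/4}$ is subadditive, and
$\sum_n(1+n^2)^{-3/4}<\infty$. So \eqref{H2} gives $\Ex\,V^{3/4}\to0$ as
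$y\to\infty$. \hfill$\square$

\section{Discussion}

{\bf Choice of the signal.} For a single frequency, a jump improves the error
from $T^{-3/2}$ to $T^{-2}$ \cite{HK}. For the number of frequencies which can
share a band the gain is larger. Under the conditions of the theorems above,
this number is
$$
\begin{array}{ll}
\mbox{infinitely smooth signal}&\mbox{at most }T^{1+o(1)},\\
\mbox{triangular wave}&T^{4/3}\mbox{ up to logarithms},\\
\mbox{one jump, at $0$ or $1/2$}&
\mbox{between }T^2/\ln^{10}T\mbox{ and }T^2/\sqrt{\ln\ln T}\mbox{ in order},\\
\mbox{one jump, at a Diophantine point}\quad&\mbox{any }o(T^2).
\end{array}
$$
The proof of Lemma \ref{L1} shows where the last two lines differ. Two signals
whose frequencies have ratio $p/q$ share a whole progression of harmonics. For
Diophantine $a$ the phases $e(d(p-q)a)$ along this progression cancel. For
rational $a$ they all equal 1 for a positive proportion of the fractions $p/q$.

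\bigskip
{\bf Restrictions.} The upper bounds use the random signs, and we do not know
whether they hold for every choice of signs. They also use continuous
observation, since the filters work at frequencies which grow as a power of
$T$. In Theorems \ref{T2} and \ref{T3} all signals have the same known phase at
$t=0$; with unknown phases we have only Theorem \ref{T1}. If $\sigma$ is not
constant, Theorem \ref{T2} gives the optimal rate, but we do not claim that the
constant $\gamma_l$ is optimal.

\bigskip
{\bf The rational case.} We expect that $\sqrt{\ln\ln T}/T^2$ is the exact
resolution limit for scattered frequencies and every rational $a$, but we have
not proved this. The sums which dominate \eqref{Q} have length close to
$\sqrt\Xi$. Harper \cite{Ha26} has shown that \eqref{H1} is sharp for
$x\le\Xi^{0.499}$, which stops just short of this length.

\end{document}
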